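# Temporal-Difference Stability and the Limits of Policy Evaluation from Independent Transitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the cost-to-go function of a finite discounted Markov chain with bounded costs, using linear combinations of fixed basis functions. The data are $n$ independent transitions whose starting states come from an unknown sampling distribution. Prior knowledge is an arbitrary class of pairs (chain, sampling distribution) that is closed under renaming states, forming disjoint unions, and adding self-transitions. All guarantees are uniform over the class, the costs, and the choice of basis functions.

For every such class we prove three results. First, some estimator has asymptotic error proportional to the best approximation error if and only if TD(0) converges with such a bound. Second, if the cost-to-go function is representable with a fixed number of basis functions, the minimax error is $n^{-1/p^*+o(1)}$, where $p^*\in[2,\infty]$ is the threshold for an $L_p$ form of the stability condition of TD(0). Third, in the representable case, a sample size polynomial in the dimension, inverse accuracy, and horizon suffices if and only if every sampling distribution in the class is invariant for its chain. The lower bounds come from a construction that turns any counter-example to TD(0) into a hard problem for all estimators, without leaving the class.

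## 1 Introduction

Predicting the long-term cost of a large stochastic system requires a compact representation of the cost-to-go function and a source of sampled transitions. Temporal-difference learning (Sutton, 1988) is the standard way of fitting the one to the other. Tsitsiklis and Van Roy (1996) proved that, with a linear representation and steady-state sampling, it converges and its error is within a constant factor of the best possible. They also showed that other sampling distributions can cause divergence; see also (Baird, 1995) and (Kolter, 2011). They concluded that on-line sampling is, in a sense, necessary.

That conclusion concerns one algorithm. It leaves open whether divergence reveals a defect of temporal-difference learning or a lack of information in the data.

Later work has examined this question one sampling assumption at a time. Well-conditioned features do not suffice for efficient estimation (Amortila et al., 2020; Wang et al., 2021; Zanette, 2021). Neither does coverage of all reachable states, as conjectured by Chen and Jiang (2019), proved by Foster et al. (2022), and extended to trajectory data by Jia et al. (2024). It does suffice that every row of the transition matrix be dominated by a multiple of the sampling distribution (Xie and Jiang, 2021).

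We treat together all assumptions on the chain and the sampling distribution that are preserved by renaming states, disjoint unions, and added self-transitions. For finite chains, bounded costs, and independent samples, our contributions are the following.

1. We show that TD(0) has a uniform error bound whenever any estimator has one. The same condition decides whether the rate $n^{-1/2}$ is attainable when a single basis function represents the cost-to-go exactly.

2. For representable cost-to-go functions, we find the minimax exponent under every such assumption, and we decide when the minimax error tends to zero at all.

3. We show that polynomial dependence on the horizon and the inverse accuracy requires exact steady-state sampling. It is lost as soon as the class contains one two-state chain whose sampling distribution is off by one percent.

4. For assumptions on the ratio of sampling to steady-state probabilities, we extend the rates to ergodic chains observed through trajectories of any fixed length.

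Section 2 defines the problem and Section 3 explains the main idea. Section 4 states the two main theorems. Section 5 develops the lemmas, and Section 6 completes the proofs. Sections 7 and 8 treat steady-state sampling and short trajectories, and Section 9 concludes.

## 2 Definition of the Estimation Problem

A *pair* $(P,q)$ consists of a stochastic matrix $P$ on a finite set $S$ and a probability vector $q$ with positive entries. Fix a discount factor $\alpha\in(0,1)$ and write

$$L=I-\alpha P,\qquad \langle f,h\rangle=\sum_i q(i)f(i)h(i),\qquad \|f\|_p^p=\sum_i q(i)|f(i)|^p .$$

Primes denote transposes, and powers of functions are taken pointwise.

Let $\mathcal C$ be a nonempty class of pairs. A *problem over $\mathcal C$* consists of:

- a pair in $\mathcal C$;
- for each transition $(i,j)$, a cost distribution with finite support in $[-1,1]$;
- linearly independent basis functions $\phi_1,\dots,\phi_K$, which form the rows of a matrix $\Phi$.

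If $\bar g(i)$ is the expected cost of a transition from $i$, the cost-to-go function is $J^*=L^{-1}\bar g$. We require $\|J^*\|_\infty\le1$, which can always be arranged by multiplying the costs by $1-\alpha$. Let

$$\mathcal F=\{\Phi'r:\|\Phi'r\|_\infty\le1\},\qquad a_p=\min_{f\in\mathcal F}\|f-J^*\|_p .$$

The problem is *exact* if $J^*\in\mathcal F$.

The data are $n$ independent triples $(i_t,j_t,g_t)$. Here $i_t$ has distribution $q$, the successor $j_t$ is drawn from row $i_t$ of $P$, and $g_t$ is the cost. An *estimator* knows $\alpha$, $\mathcal C$, $S$, and $\Phi$, but is not told $P$, $q$, or the cost distributions. It may randomize, use unlimited computation, and return any function $\hat J$ on $S$. The minimax error is

$$R_n(K)=\inf_{\text{estimators}}\ \sup\ E\|\hat J-J^*\|_2,$$

where the supremum is over exact problems over $\mathcal C$ with $K$ basis functions.

The temporal difference of a function $f$ is $d_t(f)=g_t+\alpha f(j_t)-f(i_t)$. For every function $\chi$ on $S$,

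$$E[\chi(i_t)d_t(f)]=\langle \chi,L(J^*-f)\rangle. \tag{1}$$

Writing $\phi(i)$ for the $i$th column of $\Phi$, the $q$-sampled TD(0) algorithm is

$$r_{t+1}=r_t+\gamma_t\,\phi(i_t)\,d_t(\Phi'r_t).$$

The initial vector is arbitrary. The step sizes are deterministic, nonnegative, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

## 3 Understanding the Role of Stability

This section is informal. Consider one basis function $\phi$, with $J^*=r^*\phi$. TD(0) takes $\chi=\phi$ in Equation (1), so its information about $r^*$ comes through the number $\langle\phi,L\phi\rangle$. It can fail when this number is not positive.

Another estimator could use any weighting $\chi$. On a very large state space, however, states do not recur in the data, and the only useful weightings are functions of $\phi$. Let $\Pi_\phi h$ be the function obtained by averaging $h$, with weights $q$, over each level set of $\phi$. To defeat every estimator, we must make the whole function $\Pi_\phi L\phi$ small. This appears much harder than making one inner product vanish.

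Rescaling closes the gap. Take a positive function $v$ on some pair. Form a union of copies of the pair, indexed by a scale $s$, with $\phi=sv$ and weight $s^{-p-1}ds$ on copy $s$. The level set $\{\phi=x\}$ contains state $i$ from the copy $s=x/v(i)$, with relative weight $q(i)v(i)^p$. Hence

$$\Pi_\phi L\phi=\frac{\langle v^{p-1},Lv\rangle}{\|v\|_p^p}\;\phi .$$

One vanishing inner product now removes the information at every level.

The scales must be confined to an interval $[\epsilon,1]$. We will repair the lower end exactly, so that only the upper end is informative. That end has probability of order $\epsilon^p$, while $\phi$ is typically of order $\epsilon$. Accuracy $\epsilon$ should therefore require about $\epsilon^{-p}$ samples.

Conversely, suppose that $\langle v^{p-1},Lv\rangle/\|v\|_p^p$ is bounded below by a positive constant. Then weighting temporal differences by a $(p-1)$st power distinguishes any two candidate functions.

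## 4 Main Results

We make one assumption.

**Assumption 1** *The class $\mathcal C$ is closed under the following operations.*

*(a) Renaming the states.*

*(b) Unions: if $(P_1,q_1)$ and $(P_2,q_2)$ are in $\mathcal C$ and $0<w<1$, then so is the pair on the disjoint union of their state spaces with matrix $\mathrm{diag}(P_1,P_2)$ and distribution $(wq_1,(1-w)q_2)$.*

*(c) Holding: if $(P,q)\in\mathcal C$ and $0<\eta<1$, then $((1-\eta)P+\eta I,\,q)\in\mathcal C$.*

Examples are the classes defined by $q'P=q'$, by $q'P\le\Lambda q'$, and by the concentrability condition that $q'P^k\le\Lambda q'$ for all $k$. Bounds on the ratio of $q$ to an invariant distribution also qualify, as do bounds on an $f$-divergence between the two. Any collection of pairs generates a smallest class satisfying Assumption 1.

For $p\ge2$, define

$$\omega_p=\sup_{(P,q)\in\mathcal C}\ \sup_{v>0}\ \frac{\langle v^{p-1},Pv\rangle}{\|v\|_p^p},\qquad p^*=\inf\{p\ge2:\alpha\omega_p<1\},$$

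with $\inf\emptyset=\infty$. Constant functions give $\omega_p\ge1$. By continuity, the supremum may equally be taken over nonzero $v\ge0$. The condition $\alpha\omega_2<1$ says that the mean update matrix of TD(0) is negative definite, with a uniform margin, for all choices of basis functions.

**Theorem 1** *Under Assumption 1, the following are equivalent.*

*(a) $\alpha\omega_2<1$.*

*(b) There is a constant $M$ such that, on every problem over $\mathcal C$, $q$-sampled TD(0) converges with probability 1 to a limit $r^*$ satisfying*
$$\|\Phi'r^*-J^*\|_2\le M\min_r\|\Phi'r-J^*\|_2 .$$

*(c) For some $K$ (equivalently, for every $K$), there are a constant $M$, estimators $\hat J_n$, and numbers $\epsilon_n\to0$ such that*
$$E\|\hat J_n-J^*\|_2\le Ma_2+\epsilon_n$$
*on every problem over $\mathcal C$ with $K$ basis functions.*

*(d) $R_n(1)=O(n^{-1/2})$.*

The second theorem describes what remains possible when these conditions fail. Define

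$$\Gamma(x)=\sup\{(q'P)(A):\ (P,q)\in\mathcal C,\ A\subseteq S,\ q(A)\le x\}.$$

**Theorem 2** *Under Assumption 1, the following hold for $p\ge2$.*

*(a) If $\alpha\omega_p<1$, some estimator satisfies, on every problem over $\mathcal C$,*
$$E\|\hat J-J^*\|_p\le\frac{C}{1-\alpha\omega_p}\left(a_p+\Big(\frac{K\ln 3n}{n}\Big)^{1/p}\right),$$
*where $C$ is an absolute constant.*

*(b) If $\alpha\omega_p>1$, there is a constant $c=c(\mathcal C,\alpha,p)>0$ such that $R_n(K)\ge c\,(K/n)^{1/p}$ for all $n\ge K$.*

*(c) For every fixed $K$, with the convention $1/\infty=0$,*
$$\lim_{n\to\infty}\frac{\ln R_n(K)}{\ln n}=-\frac1{p^*}.$$

*(d) For every fixed $K$, we have $R_n(K)\to0$ if and only if $\Gamma(x)\to0$ as $x\downarrow0$.*

Several earlier results concern the optimality of temporal-difference methods. Mou et al. (2023) prove optimality of the approximation factor under steady-state sampling. Perdomo et al. (2022) show that least-squares TD succeeds whenever any *linear* estimator does, and Amortila et al. (2026) give a finite-sample coverage analysis of the linear setting.

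Closest to Theorem 1 is the work of Amortila et al. (2023). They construct instances on which no estimator improves the approximation factor of least-squares TD by more than a constant. Their instances are designed for that purpose, so they do not settle whether another estimator could do better under a prescribed sampling assumption.

Closest to Theorem 2 is the work of Jia et al. (2024). For finite horizons, they bound the sample complexity through the concentrability of a chain aggregated according to the function class. This leaves the question of how bad an aggregation can be under a given assumption on the original chain. Our rescaling construction answers the corresponding question for discounted chains.

We borrow several ideas. Hiding states by random renaming comes from Foster et al. (2022) and Jia et al. (2024). Pairwise comparison of candidate functions comes from Xie and Jiang (2021) and Liu et al. (2025), and the testing of temporal differences against weighting functions is developed by Zanette and Wainwright (2022). The inequality $\alpha\omega_p<1$ is a strict form of the dissipativity condition of Lumer and Phillips (1961), applied to $-L$.

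## 5 Preliminaries

Assumption 1 is in force throughout. We first collect the properties of $\omega_p$. Let $\psi(x)=|x|^{p-2}x$.

**Lemma 1** *(a) If $\mu=1-\alpha\omega_p>0$, then for every pair in $\mathcal C$ and every $h$,*
$$\langle\psi(h),Lh\rangle\ge\mu\|h\|_p^p,\qquad\|Lh\|_p\le3\|h\|_p .$$

*(b) The quantity $p(\omega_p-1)$ is nonincreasing in $p$. We have $\alpha\omega_p<1$ for $p>p^*$, and $\alpha\omega_p>1$ for $2\le p<p^*$.*

**Proof:** The first inequality follows from $\langle\psi(h),Ph\rangle\le\langle|h|^{p-1},P|h|\rangle$. For the second, take $u,v\ge0$ of unit $p$-norm and let $w=\max(u,v)$. Then
$$\langle u^{p-1},Pv\rangle\le\langle w^{p-1},Pw\rangle\le\omega_p\|w\|_p^p\le2\omega_p.$$
By duality, $P$ has norm at most $2\omega_p$, so $L$ has norm at most 3.

For part (b), the substitution $G=v^p$ gives

$$p(\omega_p-1)=\sup\ \sum_{i,j}q(i)P_{ij}\,G(i)\;p\left[\Big(\frac{G(j)}{G(i)}\Big)^{1/p}-1\right], \tag{2}$$

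where the supremum is over pairs in $\mathcal C$ and $G>0$ with $\|G\|_1=1$. For $y>0$, the function $p(y^{1/p}-1)$ is nonincreasing in $p$, with limit $\ln y$. This proves monotonicity. Consequently, $\alpha\omega_p\le1$ implies $\alpha\omega_s<1$ for every $s>p$, which gives the remaining claims. **q.e.d.**

The next three lemmas carry out the rescaling argument. When forming a union, we assign positive weights to the components and normalize at the end. Normalization does not affect $\Pi_\phi$.

We call $v$ *geometric* if $v(i)=\beta^{-u_i}$ for some $\beta>1$ and integers $0\le u_i\le U$. Up to a scalar factor, every positive function is a limit of geometric ones.

**Lemma 2** *If $\alpha\omega_2\ge1$, then for every $\xi>0$ there are a pair in $\mathcal C$ with all $P_{ii}>0$ and a function $\phi>0$ such that*
$$\|\Pi_\phi L\phi\|_2\le\xi\|\phi\|_2.$$

**Proof:** There are a pair and a function $v>0$ for which $\kappa=\langle v,Lv\rangle/\|v\|_2^2$ is less than $\xi/2$. Constant functions have $\kappa=1-\alpha>0$. By moving $v$ toward a constant if necessary, we may thus assume $|\kappa|<\xi/2$. A small amount of holding and a small change in $v$ preserve this inequality. We may therefore also assume that all $P_{ii}>0$ and that $v$ is geometric.

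Take copies $\ell=1,\dots,T$ of the pair, where $T>U$. Give copy $\ell$ weight $\beta^{-2\ell}$, and set $\phi=\beta^\ell v$ on it. Before normalization, each copy contributes $\|v\|_2^2$ to $\|\phi\|_2^2$ and $\|Lv\|_2^2$ to $\|L\phi\|_2^2$.

For $1\le k\le T-U$, the level set $\{\phi=\beta^k\}$ contains each original state $i$ exactly once, in copy $k+u_i$. That state has weight $\beta^{-2k}q(i)v(i)^2$, and $L\phi=\beta^k(Lv)(i)/v(i)$ there. Thus $\Pi_\phi L\phi=\kappa\phi$ on these level sets.

All other level sets lie within the first $U$ and last $U$ copies. Applying Jensen's inequality on them gives
$$\frac{\|\Pi_\phi L\phi\|_2^2}{\|\phi\|_2^2}\le\kappa^2+\frac{2U\|Lv\|_2^2}{T\|v\|_2^2}.$$
This is at most $\xi^2$ for large $T$. **q.e.d.**

At the price of a small approximation error, the level averages can be made to vanish.

**Lemma 3** *If $\alpha\omega_2\ge1$, then for every $\xi>0$ there are a pair in $\mathcal C$ with all $P_{ii}>0$ and nonzero functions $\phi,J$ such that*
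$$\Pi_\phi LJ=0,\qquad\|J-\phi\|_2\le\xi\|J\|_2 .$$

**Proof:** Apply Lemma 2 with a parameter $\zeta$ in place of $\xi$. Give the resulting pair weight 1, set $J=\phi$ on it, and let $B$ be the norm of $\phi$ on it. For each value $x$ of $\phi$, let $\nu(x)$ be its probability and $\rho(x)$ the corresponding value of $\Pi_\phi L\phi$.

For each $x$, add a copy of the pair with weight $\zeta\nu(x)$, on which
$$\phi\equiv x,\qquad J\equiv-\frac{\rho(x)}{(1-\alpha)\zeta}.$$
On this copy $LJ=-\rho(x)/\zeta$. Hence the weighted sum of $LJ$ over each level set is zero. Before normalization, $\|J\|_2\ge B$ and
$$\|J-\phi\|_2\le\sqrt\zeta\left(\frac{\zeta B}{(1-\alpha)\zeta}+B\right)\le\frac{2\sqrt\zeta}{1-\alpha}\,B .$$
It remains to choose $\zeta$ small. **q.e.d.**

To obtain the exponent for exact problems, we must cancel the lowest levels without introducing approximation error.

**Lemma 4** *If $\alpha\omega_p>1$, there are constants $\eta,c_0,C_0>0$ with the following property. For every $\epsilon\in(0,1]$, some pair in $\mathcal C$ with all $P_{ii}\ge\eta$ carries a function $\phi$ such that*
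$$\|\phi\|_\infty\le1,\qquad\|\phi\|_2\ge c_0\epsilon,\qquad\|\Pi_\phi L\phi\|_2^2\le C_0\epsilon^p .$$

**Proof:** Choose a pair and $v>0$ with $\langle v^{p-1},Lv\rangle<0$. As before, we may assume that all $P_{ii}\ge\eta>0$ and that $v$ is geometric. Let $T$ be the least integer greater than $U$ with $\beta^{-T}\le\epsilon$. Then $\beta^{-T}\ge\beta^{-U-1}\epsilon$.

Take copies $\ell=1,\dots,T$ with weights $\beta^{-p\ell}$. On copy $\ell$, set
$$f=\max(\beta^\ell v-1,\,0).$$
Let $x_k=\beta^k-1$. For $1\le k\le T-U$, the level set $\{f=x_k\}$ contains each original state $i$ exactly once, in copy $\ell=k+u_i$, with weight $\beta^{-pk}q(i)v(i)^p$. On that copy $f\ge\beta^\ell v-1$, with equality at $i$. Therefore
$$-\beta^\ell\le (Lf)(i)\le\beta^\ell(Lv)(i)=\beta^k\,\frac{(Lv)(i)}{v(i)} .$$
The weighted sum $s_k$ of $Lf$ over this level set thus satisfies
$$-\beta^{(1-p)k}\le s_k\le\beta^{(1-p)k}\langle v^{p-1},Lv\rangle<0 .$$

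For each such $k$, add a copy on which $f\equiv x_k$, with the positive weight
$$\frac{-s_k}{(1-\alpha)x_k}\le\frac{\beta^{-pk}}{(1-\alpha)(1-1/\beta)} .$$
Since $Lf=(1-\alpha)x_k$ on this copy, the sum over the level set becomes zero.

Finally, duplicate the entire construction, with $-f$ in place of $f$. By symmetry, the sum of $Lf$ over $\{f=0\}$ is now zero as well. The total weight lies between two positive constants that do not depend on $T$.

Let $\phi=\beta^{-T}f$. On each copy, $\phi$ does not change sign and is bounded by 1 in magnitude, so $|L\phi|\le1$. The function $\Pi_\phi L\phi$ can be nonzero only in the copies $\ell>T-U$ and their duplicates. These have total weight at most $2U\beta^{-p(T-U)}$, which gives the last inequality.

The level set $\{f=x_1\}$ has weight at least $\beta^{-p}\|v\|_p^p$, and $\phi=(\beta-1)\beta^{-T}$ on it. This gives the lower bound on $\|\phi\|_2$. **q.e.d.**

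We next choose costs that reveal only level averages. This is where self-transitions are needed.

**Lemma 5** *Suppose that all $P_{ii}\ge\eta>0$ and $\|J\|_\infty\le\eta/8$. Let $\phi$ be any function and $\rho=\Pi_\phi LJ$. For each $\sigma\in\{-1,1\}$, there are costs with values in $\{-1,1\}$ such that $J^*=\sigma J$ and*

$$E\big[g_t\mid\phi(i_t),\ \phi(j_t),\ \mathbf 1\{i_t=j_t\}\big]=\sigma\rho(i_t). \tag{3}$$

**Proof:** Give the cost of the transition $(i,j)$ the mean
$$\sigma\left(\rho(i)+\mathbf 1\{j=i\}\,\frac{(LJ)(i)-\rho(i)}{P_{ii}}\right).$$
Both $|LJ|$ and $|\rho|$ are at most $\eta/4$, so this mean lies in $[-3/4,3/4]$. Averaging over $j$ gives $\bar g=\sigma LJ$, and hence $J^*=\sigma J$.

Equation (3) is immediate when $i_t\ne j_t$. Given $i_t=j_t$ and $\phi(i_t)=x$, state $i$ has probability proportional to $q(i)P_{ii}$. The second term then averages to zero, because $\sum_{i:\phi(i)=x}q(i)(LJ-\rho)(i)=0$. **q.e.d.**

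The following lemma shows that seeing the names of the states does not help. The last part of its proof is Assouad's argument; see (Tsybakov, 2009).

**Lemma 6** *In the setting of Lemma 5, suppose that the pair is in $\mathcal C$, that $0<\|\phi\|_\infty\le1$, and that $24n\|\rho\|_2^2\le K$. Then, for every estimator, there is a problem over $\mathcal C$ with $K$ basis functions for which*
$$a_2\le\|J-\phi\|_2,\qquad E\|\hat J-J^*\|_2\ge\tfrac12\|J\|_2 .$$
*In particular, the problem is exact if $J=\phi$.*

**Proof:** Let $N=4(n+1)^2$. Form the union of $NK$ equally weighted copies, with states $(b,k,i)$, where $b\le N$, $k\le K$, and $i\in S$. The $k$th basis function equals $\phi(i)$ on states with middle coordinate $k$, and zero elsewhere.

For $\sigma\in\{-1,1\}^K$, use the costs of Lemma 5, with sign $\sigma_k$ on the copies with middle coordinate $k$. Then $J^*(b,k,i)=\sigma_kJ(i)$. The function $\Phi'\sigma\in\mathcal F$ shows that $a_2\le\|J-\phi\|_2$.

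Call $(k,\phi(i))$ the *type* of a state. Rename the states by a uniformly random type-preserving permutation $\tau$. The state set and the basis functions are unchanged, and the pair remains in $\mathcal C$. Choose $\sigma$ uniformly and independently of $\tau$. It suffices to bound the error averaged over $\sigma$ and $\tau$.

Draw one further state $s_0=(b_0,k_0,i_0)$, independently, from the sampling distribution before renaming. By the Cauchy–Schwarz inequality,

$$\|J\|_2\;E\|\hat J-J^*\|_2\ \ge\ E\Big[|J(i_0)|\cdot\big|\hat J(\tau(s_0))-\sigma_{k_0}J(i_0)\big|\Big]. \tag{4}$$

Condition on $(k_0,i_0)$, and fix two sign vectors that differ only in coordinate $k_0$. Let $Z$ consist of the observed data and the name $\tau(s_0)$. We claim that the two laws of $Z$ are within total variation distance $1/2$.

Before renaming, write sample $t$ as a transition from $(b_t,k_t,i_t)$ to $(b_t,k_t,j_t)$, for $t=1,\dots,n$. Define its summary by
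$$Y_t=\big(k_t,\ \phi(i_t),\ \phi(j_t),\ \mathbf 1\{i_t=j_t\},\ g_t\big).$$
The event that $b_0,\dots,b_n$ are distinct has probability at least $3/4$ and is independent of the summaries. On this event, the names in $Z$ are drawn uniformly without replacement from the appropriate types, except that a self-transition repeats its name. Their conditional law depends only on the summaries and the type of $s_0$. The distance between the laws of $Z$ is therefore at most $1/4$ plus the distance between the laws of $(Y_1,\dots,Y_n)$.

The law of the first four entries of $Y_t$ does not depend on $\sigma$. By Equation (3) and $|\rho|\le1/4$, the Kullback–Leibler divergence between the two laws of $Y_t$ is
$$\frac1K\sum_iq(i)\,\rho(i)\ln\frac{1+\rho(i)}{1-\rho(i)}\le\frac{3\|\rho\|_2^2}{K}.$$
Pinsker's inequality bounds the distance for $n$ summaries by $\sqrt{3n\|\rho\|_2^2/(2K)}\le1/4$. This proves the claim.

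For every real $y$, we have $|y-J(i_0)|+|y+J(i_0)|\ge2|J(i_0)|$. Integrate this inequality against the common part of the two laws of $Z$, which has mass at least $1/2$. Averaged over the two sign vectors, the expected error at $\tau(s_0)$ is then at least $|J(i_0)|/2$. The right-hand side of (4) is thus at least $\|J\|_2^2/2$. **q.e.d.**

We now turn to estimation. Let $F$ be a finite set of functions bounded by 1 in magnitude. Let $\hat E$ denote the average over the data, and let $\theta=\ln(4n|F|^2)/n$. Define

$$W(f)=\max_{\tilde f\in F}\ \frac{\big|\hat E[\psi(h(i_t))\,d_t(f)]\big|}{\big(\hat E|h(i_t)|^p+3\theta\big)^{1-1/p}},\qquad\text{where } h=\frac{f-\tilde f}{2}.$$

Let $\hat f$ minimize $W$ over $F$.

**Lemma 7** *If $\mu=1-\alpha\omega_p>0$, then, with probability at least $1-1/n$,*
$$\|\hat f-J^*\|_p\le\frac1\mu\Big(121\min_{f\in F}\|f-J^*\|_p+264\,\theta^{1/p}\Big).$$

**Proof:** We use Bernstein's inequality in the following form. Consider $n$ independent, identically distributed variables with variance at most $s^2$, each within $b$ of its mean. Their average deviates from the mean by more than $s\sqrt{2\theta}+2b\theta/3$ with probability at most $2e^{-n\theta}$.

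For $f,\tilde f\in F$, write $V=\|h\|_p^p$. We have $|h|\le1$, $|d_t(f)|\le3$, and $2p-2\ge p$. The variables $\psi(h(i_t))d_t(f)$ and $|h(i_t)|^p$ therefore have variances at most $9V$ and $V$. With probability at least $1-1/n$, the following hold for all $f,\tilde f$:

$$\big|\hat E[\psi(h)d_t(f)]-\langle\psi(h),L(J^*-f)\rangle\big|\le3\sqrt{2V\theta}+4\theta\le6\,\theta^{1/p}(V+\theta)^{1-1/p}, \tag{5}$$

$$\tfrac12(V+\theta)\le\hat E|h|^p+3\theta\le5(V+\theta). \tag{6}$$

In (5) we used $3\sqrt{2V\theta}+4\theta\le6\sqrt{\theta(V+\theta)}$ and $p\ge2$. In (6) we used $\sqrt{2V\theta}\le V/2+\theta$.

Let $f^\circ$ attain $a=\min_{f\in F}\|f-J^*\|_p$. Hölder's inequality, Lemma 1(a), (5), and (6) give
$$W(\hat f)\le W(f^\circ)\le6a+12\,\theta^{1/p}.$$
Now take $h=(\hat f-f^\circ)/2$. Applying (5) and (6) to both orderings of $\hat f$ and $f^\circ$, we obtain
$$
\begin{aligned}
2\mu V&\le\langle\psi(h),L(J^*-f^\circ)\rangle-\langle\psi(h),L(J^*-\hat f)\rangle\\
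&\le\big(5W(f^\circ)+5W(\hat f)+12\,\theta^{1/p}\big)(V+\theta)^{1-1/p}\\
&\le\big(60a+132\,\theta^{1/p}\big)(V+\theta)^{1-1/p}.
\end{aligned}
$$
If $V\ge\theta$, it follows that $\mu V^{1/p}\le60a+132\,\theta^{1/p}$. The same bound is trivial if $V<\theta$. The result follows from $\|\hat f-J^*\|_p\le2V^{1/p}+a$. **q.e.d.**

## 6 Proofs of Theorems 1 and 2

We prove Theorem 2 first. The set $\mathcal F$ is the unit ball of a $K$-dimensional normed space. It therefore contains a set $F$ of at most $(3n)^K$ functions that approximates each of its elements to within $1/n$ in the maximum norm.

**Theorem 2(a).** Apply Lemma 7 to this $F$. Its approximation error is at most $a_p+1/n$, and $\theta\le4K\ln(3n)/n$. The exceptional event contributes at most $2/n$ to the expected error.

**Theorem 2(b).** Apply Lemma 4 with $\epsilon=\min\{1,(K/(24C_0n))^{1/p}\}$. Multiply $\phi$ by $\eta/8$ and apply Lemma 6 with $J=\phi$. This gives $R_n(K)\ge\eta c_0\epsilon/16$, as required.

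**Theorem 2(c).** Take any pair in $\mathcal C$ and apply holding with $\eta=1/2$. Lemma 6, with the constant function $J=\phi=\sqrt{K/n}/16$, gives $R_n(K)\ge\sqrt{K/n}/32$ for $n\ge K$. Also, $R_n(K)\le1$.

By Lemma 1(b), part (a) applies for every $p>p^*$, and part (b) applies for every $p\in[2,p^*)$. Since $\|\cdot\|_2\le\|\cdot\|_p$, these bounds together give the limit.

**Theorem 2(d).** Suppose first that $\Gamma(x)>b>0$ for all $x>0$. After holding with $\eta=1/2$, there are a pair and a set $A$ with $q(A)\le1/(24n)$ and $(q'P)(A)\ge b/2$. Let
$$J=\phi=\frac{1-\alpha}{16}\,L^{-1}\mathbf 1_A.$$
Then $\|J\|_\infty\le1/16$ and $\|\Pi_\phi LJ\|_2^2\le q(A)$. Since $L^{-1}\mathbf 1_A\ge\alpha P\mathbf 1_A$, we also have $\|J\|_2\ge\alpha(1-\alpha)b/32$. Lemma 6 shows that $R_n(K)$ is bounded away from zero.

Suppose instead that $\Gamma(x)\to0$. Fix $\epsilon\in(0,1)$. Let $\Delta=(1-\alpha)\epsilon/2$ and $y_k=\epsilon+k\Delta$, and let $\bar k$ be the first index with $y_{\bar k}\ge1$. Consider the weightings
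$$\chi=\mathbf 1\{(f_1-f_2)/2>y_k\},\qquad f_1,f_2\in F,\quad 0\le k\le\bar k.$$
Let $\hat f\in F$ minimize $\max_\chi|\hat E[\chi(i_t)d_t(f)]|$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all these averages are within $\delta_n$ of their means. Here $\delta_n\to0$ uniformly over problems. On an exact problem, choose $f^\circ\in F$ with $\|f^\circ-J^*\|_\infty\le1/n$. Equation (1) and the choice of $\hat f$ give
$$|\langle\chi,Lh\rangle|\le\delta_n+2/n$$
for every $\chi$ and for both functions $h=\pm(\hat f-f^\circ)/2$.

Let $z_k=q(\{h>y_k\})$. Take $\chi=\mathbf 1\{h>y_k\}$, and use $Ph\le y_{k+1}+P\mathbf 1\{h>y_{k+1}\}$. This yields
$$\Delta z_k\le(y_k-\alpha y_{k+1})z_k\le\delta_n+2/n+\Gamma(z_{k+1}).$$
Since $z_{\bar k}=0$, backward induction shows that $z_0\to0$ uniformly. This holds for both signs of $h$, so $\limsup_nR_n(K)\le2\epsilon$. As $\epsilon$ was arbitrary, Theorem 2 is proved. **q.e.d.**

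**Theorem 1: (a) implies the other statements.** Let $\mu=1-\alpha\omega_2>0$. Statement (c), for every $K$, follows from Theorem 2(a).

For (b), we use the following special case of Theorem 2 of Tsitsiklis and Van Roy (1996). Let $X_t$ be independent and identically distributed on a finite set, let the step sizes be as in Section 2, and let $E[A(X_t)]$ be negative definite. Then the iteration $r_{t+1}=r_t+\gamma_t(A(X_t)r_t+b(X_t))$ converges with probability 1 to the zero of its mean update.

For TD(0), the mean matrix has quadratic form $-\langle\Phi'r,L\Phi'r\rangle$, which is negative for $r\ne0$ by Lemma 1(a). Hence the algorithm converges. By Equation (1), its limit $f^*=\Phi'r^*$ satisfies $\langle f,L(J^*-f^*)\rangle=0$ for every $f$ in the span of the basis functions. For any such $f$, setting $e=f^*-f$ gives
$$\mu\|e\|_2^2\le\langle e,Le\rangle=\langle e,L(J^*-f)\rangle\le3\|e\|_2\|J^*-f\|_2 .$$
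Thus (b) holds with $M=1+3/\mu$.

For (d), normalize $\|\phi\|_\infty=1$, so that $J^*=r^*\phi$ with $|r^*|\le1$. The affine function $\hat H(r)=\hat E[\phi(i_t)d_t(r\phi)]$ has mean $H(r)=(r^*-r)\langle\phi,L\phi\rangle$. Let $\hat r$ minimize $|\hat H|$ on $[-1,1]$; this is a constrained form of least-squares TD (Bradtke and Barto, 1996). Then
$$\mu\|\phi\|_2^2\,E|\hat r-r^*|\le E|H(\hat r)|\le2\sum_{r=\pm1}E|\hat H(r)-H(r)|\le\frac{12\|\phi\|_2}{\sqrt n}.$$
Hence $R_n(1)\le12/(\mu\sqrt n)$.

**Theorem 1: if (a) fails, so do the other statements.** Suppose that $\alpha\omega_2\ge1$. Given $M\ge1$, apply Lemma 3 with $\xi=1/(4M)$. Scale $\phi$ and $J$ by a common factor so that Lemmas 5 and 6 apply. Here $\rho=0$.

For every $n$, every $K$, and every estimator, Lemma 6 gives a problem on which
$$E\|\hat J-J^*\|_2-Ma_2\ge\|J\|_2/4.$$
The right-hand side does not depend on $n$, so (c) fails.

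In the two problems of Lemma 5, the triples $(\phi(i_t),\phi(j_t),g_t)$ have the same law. So do the iterates of TD(0). Statement (b) would place the limiting function within $\|J\|_2/4$ of both $J$ and $-J$, with probability 1. Thus (b) fails.

Finally, take $\phi$ from Lemma 2 and scale it so that $\|\phi\|_2=1/(\xi\sqrt{24n})$. For large $n$, Lemma 6 applies with $J=\phi$ and $K=1$, giving $\sqrt n\,R_n(1)\ge1/(10\xi)$. Since $\xi$ is arbitrary, $\sqrt n\,R_n(1)\to\infty$, and (d) fails. **q.e.d.**

## 7 The Necessity of Steady-State Sampling

We now fix the class and let the discount factor vary. Call $\mathcal C$ *tractable* if there is a polynomial $Q$ such that, for all $K$, $\alpha$, and $\epsilon\in(0,1)$,
$$R_n(K)\le\epsilon\qquad\text{whenever}\qquad n\ge Q\Big(K,\ \frac1\epsilon,\ \frac1{1-\alpha}\Big).$$

**Theorem 3** *A class satisfying Assumption 1 is tractable if and only if $q'P=q'$ for each of its pairs. If some pair has $q'P\ne q'$, there is a constant $c>0$, depending only on that pair, such that*
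$$p^*\ge\frac{c\,\alpha}{1-\alpha}\qquad\text{for every }\alpha\in(0,1).$$

**Proof:** If $q'P=q'$, then $\|Pv\|_2\le\|v\|_2$ by Jensen's inequality; this is Lemma 1 of Tsitsiklis and Van Roy (1996). If it holds for all pairs, then $\omega_2=1$, and Theorem 2(a) gives tractability.

Otherwise, choose a pair and a vector $u$ with $(q'P-q')u>0$. For $G=1+su$ and small $s>0$,
$$\sum_{i,j}q(i)P_{ij}\,G(i)\ln\frac{G(j)}{G(i)}=s\,(q'P-q')u+O(s^2)>0 .$$
Fix such a $G$, normalize it so that $\|G\|_1=1$, and call the resulting sum $c$.

Equation (2) and the inequality $p(y^{1/p}-1)\ge\ln y$ give $p(\omega_p-1)\ge c$ for every $p$. Hence $\alpha\omega_p<1$ requires $p>c\alpha/(1-\alpha)$.

Tractability with a polynomial of degree $k$ would give $R_n(1)=O(n^{-1/k})$ for each $\alpha$. By Theorem 2(c), we would then have $p^*\le k$ for each $\alpha$, a contradiction. **q.e.d.**

The order of growth is exact whenever $\omega_s<\infty$ for some $s$. In that case, Lemma 1(b) gives
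$$p^*\le\max\Big\{s,\ \frac{s(\omega_s-1)\alpha}{1-\alpha}\Big\}.$$

## 8 Ergodic Chains and Short Trajectories

Our hard problems use reducible chains observed one transition at a time. For assumptions on the ratio of $q$ to the steady-state distribution, both restrictions can be removed.

Let $\mathcal M$ be a nonempty convex set of finitely supported distributions on $(0,\infty)$ with mean 1. Let $\mathcal C(\mathcal M)$ consist of the pairs having a positive invariant distribution $\pi$ such that the law of $q(i)/\pi(i)$, for $i$ drawn from $\pi$, belongs to $\mathcal M$. This class satisfies Assumption 1.

Define $R_n^{(m)}(K;\alpha)$ as we defined $R_n(K)$, with two changes. Only irreducible aperiodic chains are admitted, and each of the $n$ independent samples is a trajectory of $m$ transitions started from $q$.

**Theorem 4** *For the class $\mathcal C(\mathcal M)$ and every $m\ge1$,*
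$$\frac{1}{2\sqrt m}\,R_n(K;\alpha^m)\le R_n^{(m)}(K;\alpha)\le m\,R_n(K;\alpha^m),$$
*where the second argument is the discount factor.*

**Proof:** Regard a trajectory as one transition of $P^m$, whose cost is the discounted sum of the $m$ observed costs divided by $m$. The pair $(P^m,q)$ is in the class. At discount $\alpha^m$, its cost-to-go is $J^*/m$. This proves the upper bound.

For the lower bound, start from an exact problem at discount $\alpha^m$. Replace state $i$ by states $(i,0),\dots,(i,m-1)$, dividing $q(i)$ and $\pi(i)$ equally among them. For $k<m-1$, the new chain moves from $(i,k)$ to $(i,k+1)$ at no cost. From $(i,m-1)$ it moves to $(j,0)$ with probability $P_{ij}$, at half the original cost.

At discount $\alpha$, the new cost-to-go is $\tilde J(i,k)=\alpha^{m-1-k}J^*(i)/2$. It is represented by the basis functions $\alpha^{m-1-k}\phi(i)$. A trajectory of length $m$ contains exactly one original transition. It can therefore be simulated from one original sample and an independent uniform choice of $k$.

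Now modify the new chain so that, with probability $\zeta$ at each step, it jumps from its current state $x$ to a state $y$ drawn from the subdivided $\pi$, at cost $\tilde J(x)-\alpha\tilde J(y)$. This makes the chain irreducible and aperiodic, and preserves both the invariant distribution and $\tilde J$. The law of the data changes by at most $nm\zeta$ in total variation.

Take any trajectory estimator, clipped to $[-1,1]$. Letting $\zeta\to0$ shows that its expected error on the simulated data is at most its worst-case expected error on ergodic chains. Returning $2\hat J(\cdot,m-1)$ solves the original problem with at most $2\sqrt m$ times that error. **q.e.d.**

As an illustration, suppose we know only that $1-\delta\le q(i)/\pi(i)\le1+\delta$, where $0<\delta<1$. Let $s=p/(p-1)$. Then

$$\omega_p=\max_X\frac{(E X^s)^{1/s}}{EX}, \tag{7}$$

where $X$ ranges over random variables with values in $[1-\delta,1+\delta]$. By convexity, it suffices to use the two endpoint values.

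For the upper bound in (7), let $X=q(i)/\pi(i)$, with $i$ drawn in proportion to $\pi(i)v(i)^p$. Hölder's inequality, and the fact that $P$ does not expand the $L_p(\pi)$ norm, give
$$\langle v^{p-1},Pv\rangle\le(EX^s)^{1/s}\sum_i\pi(i)v(i)^p.$$
On the other hand, $\|v\|_p^p=EX\sum_i\pi(i)v(i)^p$.

For the lower bound, take a deterministic cycle whose ratios $w(i)=q(i)/\pi(i)$ have the endpoint values. Set $v(i+1)^p=w(i)^sv(i)^p/b$, where $b$ is the geometric mean of $w^s$ around the cycle. Both inequalities are then equalities, and $EX^s=b$. The possible values of $b$ are dense in $[(1-\delta)^s,(1+\delta)^s]$, so every endpoint law of $X$ is approached. To make $q$ sum to 1, add an absorbing state with $v=0$ that carries most of $\pi$.

For $p=2$, maximizing (7) gives the Kantorovich constant $\omega_2=(1-\delta^2)^{-1/2}$. By Theorems 1 and 4, $R_n^{(m)}(1;\alpha)=O(n^{-1/2})$ if and only if
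$$\alpha^{2m}+\delta^2<1 .$$

For general $p$, take $X=1\pm\delta$ with equal probabilities. Jensen's inequality gives $p\ln\omega_p\ge E[X\ln X]\ge\delta^2/2$. The exponent for trajectories of length $m$ therefore satisfies
$$p^*\ge\frac{\delta^2}{2m\ln(1/\alpha)} .$$
For any fixed $\delta>0$, a bounded exponent thus requires trajectories whose length is a fixed fraction of the horizon.

## 9 Conclusions

For classes satisfying Assumption 1, the stability condition of TD(0) is also a statistical boundary. When it holds, TD(0) converges with a uniform error bound. When it fails, no estimator has such a bound, and the $L_p$ form of the same condition gives the best exponent for exact problems. Only steady-state sampling keeps this exponent bounded as the horizon grows.

These are worst-case statements over arbitrarily large state spaces and all choices of basis functions. They do not cover assumptions that tie the basis functions to the dynamics, such as Bellman completeness. Nor do they cover the condition $P_{ij}\le\Lambda q(j)$ of Xie and Jiang (2021), which is not preserved by unions. Theorem 3 shows that a tractable alternative to steady-state sampling, stated independently of the discount factor, must use some structure outside our framework.

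Lemma 7 applies to any finite set of bounded functions, so the upper bound extends to nonlinear approximators through covering numbers. Its estimator is an exhaustive search, however, and we have not addressed computation. We have also not determined the subpolynomial factors in $R_n(K)$.
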